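\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\OR}{\mathsf{OR}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\ZZ}{\mathbb{Z}}

\newenvironment{pnote}{\par\smallskip \small \noindent $\blacktriangleright$}{\hfill$\blacktriangleleft$\par\smallskip}

\begin{document}
\title{A lower bound for $\XOR$-coverings of the Kneser--Sierpinski matrices via planar spectral points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
I.~S.~Sergeev~\cite{ser22} covered the $N\times N$ Kneser--Sierpinski
matrix $D_N$ by rectangles of total complexity $O(N^{1.251})$, and left open
whether cancellations allow much better coverings. We show that over every
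field the complexity is at least $N^{1.075}$. In particular,
$\XOR_2(D_N)\ge N^{1.075}$. The previous exponent was $1.0405\ldots$, due to
T.~S.~Tomar~\cite{tom26}. Like that bound, all our results rely on the
existence of planar spectral points, a theorem which we quote from a recent
preprint of OpenAI~\cite{oai26a}. The method also gives the bound $N^{0.104}$
for the equality rank of $D_N$, and it applies to Kronecker powers of all
nonsingular Vandermonde matrices.
\end{abstract}

\section{Introduction}

We use the terminology of~\cite{js13,ser22} over an arbitrary field $K$.
Logarithms and entropies are binary.

A {\it rectangle} of size $a\times b$ is a rank-1 matrix with exactly $a$
nonzero rows and $b$ nonzero columns. A {\it covering} of a matrix $A$ is a
family $F$ of rectangles whose sum is $A$. If their sizes are $a_i\times b_i$,
put
\[ w(F)=\sum_i (a_i+b_i), \qquad
   \sigma_\alpha(F)=\sum_i a_i^{\alpha}b_i^{1-\alpha}, \quad 0<\alpha<1. \]
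Here $w(F)$ is the {\it complexity} of $F$, that is, the number of wires in
the corresponding depth-2 linear circuit. The quantity
$\sigma(F)=\sigma_{1/2}(F)$ is the {\it spectral weight}, and
$\sigma_\alpha(F)$ is the {\it $\alpha$-volume}\footnote{The name comes
from~\cite{al25}. In terms of the characteristic function of~\cite{ser22},
$\sigma_\alpha(F)=\chi_F(\alpha-1/2)+\sigma(F)$.}. Volumes are multiplicative
under Kronecker products of coverings, and $w(F)\ge\sigma_\alpha(F)$ for
every~$\alpha$.

For a boolean matrix $A$, the least complexity of a covering over $GF(2)$ is
denoted by $\XOR_2(A)$. The measures $\SUM_2(A)$ and $\OR_2(A)$ refer to
all-1s rectangles which partition, respectively cover, the ones of $A$. A
partition is a covering over every field.

Our main object is the {\it Kneser--Sierpinski} (disjointness) matrix
\[ D_N=D_2^{\otimes n}, \qquad
   D_2=\begin{bmatrix}1&1\\1&0\end{bmatrix}, \qquad N=2^n. \]
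Jukna and Sergeev~\cite{js13} proved $\SUM_2(D_N)=O(N^{1.272})$. The exponent
was lowered to $1.258$ by Alman, Guan and Padaki~\cite{agp23}, to $1.251$ by
Sergeev~\cite{ser22}, to $1.2495$ by Alman and Li~\cite{al25}, and to $1.245$
and then $1.199$ by Ye~\cite{ye26a,ye26b}. Without cancellations this sequence
cannot go below $\log\sqrt5=1.160\ldots$~\cite{js13}, which is the exact
exponent of $\OR_2(D_N)$, see~\cite{cils17,ye26b}.

Whether $\XOR$-coverings can be much cheaper is a question left open
in~\cite{ser22}. Until recently, even complexity $N^{1+o(1)}$ was not excluded.
This changed with a theorem of OpenAI~\cite{oai26a}, stated below as Theorem~A,
which assigns prices to tensors placed in the Euclidean plane. It yields the
lower bound $N^{(1+\sqrt2)/2}$ for Fourier matrices and for Kronecker powers of
nonsingular $2\times2$ matrices without zero entries; see Tomar~\cite{tom26}
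for these results and their history, and Ye~\cite[Section~10]{ye26b} for
bounds on all $\alpha$-volumes. That argument fails when there is a zero entry.
Tomar therefore multiplies two copies of $D_N$ to get a matrix without zeros,
and applies a bound for depth~4. This gives
\[ w(F)\ge N^{(1+\sqrt{10})/4-o(1)}, \qquad (1+\sqrt{10})/4=1.0405\ldots, \]
for coverings of $D_N$ over any field~\cite[Theorem~C]{tom26}. We know of no
better bound.

Here we estimate the price of a single copy of $D_N$ directly. Relying on the
same Theorem~A, we prove that every covering $F$ of $D_N$ over every field
satisfies
\[ w(F)\ge N^{1.075}. \]
We also show that some row or column meets at least $N^{0.104}$ rectangles, and
that cancellations give little gain over the compensating coverings
of~\cite{ser22}. The starting observation is that $D_2$ is a Vandermonde
matrix. The main new tool is Lemma~\ref{exch}, which bounds the price of a
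tensor using only a linear relation on its support.

\section{The lower bound method}

In this section we treat a class of base matrices, with $D_2$ as a running
example. We say that an $r\times r$ matrix $A$, $r\ge2$, is of
{\it Vandermonde type} if
\[ A[x,j]=g_x(t_j), \qquad 0\le x,j<r, \]
where the nodes $t_j\in K$ are distinct, and $g_x$ is a polynomial of degree
exactly~$x$.

Consider a random triple $(X,U,V)$ of nonnegative integers with $X+U+V=r-1$.
Call it {\it admissible} if all its probabilities are rational, and $U$, $V$
have the same distribution. For $0<\alpha<1$, put
\begin{equation}\label{lambda}
\begin{gathered}
 \kappa=\sqrt{1/4+\alpha(1-\alpha)}-1/2, \\
 \Lambda=\alpha\,\HH(X)+(1-\alpha)\,\HH(U)+\kappa\,\HH(V\mid U).
\end{gathered}
\end{equation}

Let $k$ run over the multiples of the common denominator of the probabilities.
A word in $\{0,\ldots,r-1\}^k$ has {\it type $X$} if the frequencies of its
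letters equal the probabilities of the values of $X$. Type $U$ is defined in
the same way. Let $A_k$ be the submatrix of $A^{\otimes k}$ formed by the rows
of type $X$.

\begin{theorem}[relying on Theorem A]\label{main}
Let $A$ be a matrix of Vandermonde type over a field $K$, let $(X,U,V)$ be
admissible, and let $0<\alpha<1$. Then

$(a)$ every covering $F$ of $A_k$ satisfies
$\log\sigma_\alpha(F)\ge \Lambda k-o(k)$;

$(b)$ for all $n\ge1$, every covering $F$ of $A^{\otimes n}$ satisfies
$\log\sigma_\alpha(F)\ge \Lambda n$.
\end{theorem}

\begin{pnote}
The matrix $D_2$ is given by the polynomials $1,t$ and the nodes $1,0$. Take
the triples $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ with probabilities $3/7$, $2/7$,
$2/7$, and $\alpha=5/8$. Then $\Lambda=1.0753\ldots$
\end{pnote}

To state the external result, we need some definitions. A {\it planar tensor}
is an element $T\in\bigotimes_{z\in Z}V_z$, where $Z\subset\mathbb R^2$ is a
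finite set of {\it sites}, and $V_z$ are finite-dimensional spaces over $K$.
Sites with one-dimensional spaces may be added or omitted. In a product
$S\otimes T$, the two spaces at a site are replaced by their tensor product. A
{\it restriction} of $T$ is obtained by applying a linear map at every site.
The {\it unit tensor} is
$\langle m\rangle_Z=\sum_{i=1}^m\bigotimes_{z\in Z}e_i$. Let $h(Z)$ be half
the perimeter of the convex hull of $Z$. For two points $z,z'$, this is the
distance $|zz'|$.

\begin{theoremA}[\cite{oai26a}]
Over any algebraically closed field, there is a real-valued function $P$ on
nonzero planar tensors, called the price, such that, with $P(0)=-\infty$,

{\rm(P1)} $P(S\otimes T)=P(S)+P(T)$;

{\rm(P2)} $P(S)\le P(T)$ if $S$ is a restriction of $T$;

{\rm(P3)} $P(\langle m\rangle_Z)=h(Z)\log m$;

{\rm(P4)} $2^{P(S+T)/h(Z)}\le 2^{P(S)/h(Z)}+2^{P(T)/h(Z)}$ if $S$ and $T$ lie
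in the same space with the set of sites $Z$, where $|Z|\ge2$.
\end{theoremA}

The functions $2^{P/h(Z)}$ are the planar spectral points. The statement
combines the two-dimensional case of the existence
theorem~\cite[Theorem~1.2]{oai26a} with the mean-width
law~\cite[Theorem~5.3]{oai26a}. We take it from the account
in~\cite[Sections~1.4 and~2.2]{tom26}, where the existence theorem is called
Hypothesis~F; on its status, see also~\cite[Section~14.3]{ye26c}. We do not
reprove it, and we use nothing about $P$ beyond (P1)--(P4).

\medskip
\noindent{\it Proof of Theorem~\ref{main}.}
Part $(b)$ follows from $(a)$: take Kronecker powers of $F$, and delete the
rows which are not of type $X$. To prove $(a)$, we may assume that $K$ is
algebraically closed.

There are four steps. We first derive rules for working with prices. Next, we
bound $\sigma_\alpha(F)$ from below by the price of a tensor supported on
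solutions of a linear equation. We then show how much a linear relation modulo
a prime contributes to the price. At the end, hashing joins the last two steps.

\smallskip
{\bf I.} Fix bases in all spaces $V_z$. The {\it terms} of $T$ are the products
of basis vectors which occur in $T$ with nonzero coefficients. A {\it label} is
a function on the set of terms. Its {\it blocks} are the parts of $T$ on which
it takes a given value. A site {\it knows} a label if the label is determined
by the basis vector at this site. To {\it tell} a label to a site means to
append, in each term, the value of the label to the index of the basis vector
at this site. The coefficients are left unchanged.

The first lemma is standard in the theory of asymptotic spectra~\cite{str88}.

\begin{lemma}\label{basic}
Let $T\ne0$ be a tensor with the set of sites $Z$, $|Z|\ge2$.

$(a)$ Let the basis vectors have integer weights such that the total weight of
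each term is nonnegative. Then the part $T_0$ of total weight $0$ satisfies
$P(T_0)\le P(T)$.

$(b)$ If all sites know a label, and $m\ge1$ of its blocks have price at
least~$c$, then $P(T)\ge c+h(Z)\log m$.
\end{lemma}

\begin{proof}
$(a)$ Multiply each basis vector of weight $i$ by $\lambda^i$, where
$\lambda\ne0$. We get a restriction $T(\lambda)$ of $T$, which is a polynomial
in $\lambda$ of some degree $e$ with constant term $T_0$. By interpolation,
$T_0^{\otimes n}$ is a linear combination of $en+1$ tensors
$T(\lambda)^{\otimes n}$. So (P1), (P2) and (P4) give
$nP(T_0)\le nP(T)+h(Z)\log(en+1)$. Let $n\to\infty$.

$(b)$ Let $T_1,\ldots,T_m$ be these blocks. In $T^{\otimes mn}$, keep the terms
whose sequence of labels contains each of the $m$ values exactly $n$ times.
Every site knows the sequence, so it can record it and sort its own factors
accordingly. This gives the restriction
$\langle (mn)!/n!^m\rangle_Z\otimes\bigotimes_iT_i^{\otimes n}$. Apply
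(P1)--(P3), divide by $mn$, and let $n\to\infty$.
\end{proof}

The second lemma is a form of the copying inequality
of~\cite[Proposition~5.2]{oai26a}. For completeness we prove it, using the
device of roots of unity and square weights from~\cite{oai26b}.

\begin{lemma}\label{copy}
Let a label $\ell$ of a tensor $T\ne0$ take at most $m$ values.

$(a)$ If a site $z$ knows $\ell$, then telling it to a site $y$ raises the
price by at most $|zy|\log m$.

$(b)$ If two distinct sites $z,z'$ know $\ell$, then telling it to all sites of
a set $Y\supseteq\{z,z'\}$ raises the price by at most $(h(Y)-|zz'|)\log m$.
\end{lemma}

\begin{proof}
Assume $\ell\in\{1,\ldots,m\}$, and let $T'$ be the resulting tensor.

$(a)$ Multiply $T$ by $\langle m\rangle_{\{z,y\}}$. At $z$, keep only the basis
vectors whose new index equals $\ell$.

$(b)$ Put $Y'=Y\setminus\{z,z'\}$ and $s=|Y'|$. Of the numbers $(2s+1)m$ and
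$(2s+1)m+1$, let $M$ be one which is nonzero in $K$. Let $\omega$ be a
primitive $M$-th root of unity. In $T\otimes\langle M\rangle_Y$, replace the
vector $e_t$ of the second factor by
\[ \sum_{i=1}^m\omega^{t(i-2s\ell)}e_i \ \text{ at } z, \qquad
   \sum_{j=1}^m\omega^{-tj}e_j \ \text{ at } z', \qquad
   \sum_{f_y=1}^m\omega^{2tf_y}e_{f_y} \ \text{ at } y\in Y'. \]
This is a restriction, since $z$ knows $\ell$. Summation over $t$ leaves, with
the common factor $M$, the terms in which $M$ divides
$i-j+2\sum_y(f_y-\ell)$. This integer is less than $M$ in absolute value, so it
is zero.

Assign the weights $i\ell-s\ell^2$ at $z$, $-j\ell$ at $z'$, $f_y^2$ at
$y\in Y'$, and $0$ elsewhere. The total weight of a surviving term is
\[ \sum_y f_y^2-2\ell\sum_y(f_y-\ell)-s\ell^2=\sum_y(f_y-\ell)^2. \]
It vanishes exactly when all $f_y=\ell$, and then $i=j$. So the part of weight
$0$ is $T'\otimes\langle m\rangle_{\{z,z'\}}$, up to a nonzero factor and the
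names of basis vectors. By Lemma~\ref{basic}$(a)$,
\[ P(T')+|zz'|\log m\le P(T)+h(Y)\log m+h(Y)\log(2s+2). \]
To remove the last summand, apply this inequality to $T^{\otimes n}$, with the
$n$-tuple of labels in place of $\ell$, and let $n\to\infty$.
\end{proof}

{\bf II.} Put $\rho=\sqrt{\alpha(1-\alpha)}$, and let $Q$ consist of the
sites
\[ z_1=\Bigl(0,\frac\alpha2\Bigr),\quad z_2=\Bigl(0,-\frac\alpha2\Bigr),\quad
   z_3=\Bigl(\rho,\frac{1-\alpha}2\Bigr),\quad
   z_4=\Bigl(\rho,-\frac{1-\alpha}2\Bigr). \]
They form a trapezoid with $h(Q)=1$, in which
\[ |z_1z_2|=\alpha,\quad |z_3z_4|=1-\alpha,\quad
   |z_1z_3|=|z_2z_4|=\tfrac12,\quad |z_1z_4|=|z_2z_3|=\tfrac12+\kappa. \]
As in~\cite{tom26}, associate with a matrix $M$ the tensor
\[ C(M)=\sum_{x,j}M[x,j]\;e_x\otimes e_x\otimes e_j\otimes e_j. \]
Here and below, the four factors are placed at $z_1,z_2,z_3,z_4$ in this order.
For an $a\times b$ rectangle $R$, the tensor $C(R)$ is a restriction of
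$\langle a\rangle_{\{z_1,z_2\}}\otimes\langle b\rangle_{\{z_3,z_4\}}$. Hence
$2^{P(C(R))}\le a^\alpha b^{1-\alpha}$. By (P4), any covering $F$ of $A_k$
satisfies $\log\sigma_\alpha(F)\ge P(C(A_k))$.

Now we use the Vandermonde structure. Put
$\lambda_j=\prod_{i\ne j}(t_j-t_i)^{-1}$. By the Lagrange formula,
$\sum_j\lambda_jg(t_j)$ is the coefficient of $t^{r-1}$ in $g$, whenever
$\deg g\le r-1$. Apply to $C(A)$ the maps
\[ e_j\mapsto\lambda_j\sum_{u=0}^{r-1}t_j^ue_u \ \text{ at } z_3, \qquad
   e_j\mapsto\sum_{v=0}^{r-1}t_j^ve_v \ \text{ at } z_4, \]
where $0^0=1$. The coefficient of $e_x\otimes e_x\otimes e_u\otimes e_v$
becomes $\sum_j\lambda_jg_x(t_j)t_j^{u+v}$. It is zero if $x+u+v<r-1$, and
nonzero if $x+u+v=r-1$.

Apply these maps to $C(A_k)$ in each of the $k$ positions. The indices $x,u,v$
are now words, and every term has $x_i+u_i+v_i\ge r-1$ for all $i$. Use
Lemma~\ref{basic}$(a)$ with the weights $\sum_i x_i$, $-k(r-1)$, $\sum_iu_i$,
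$\sum_iv_i$ at the four sites. Then keep only the words $u,v$ of type $U$. We
obtain
\begin{equation}\label{red}
 \log\sigma_\alpha(F)\ge P(W), \qquad
 W=\sum_{(x,u,v)\in S}c_{xuv}\;e_x\otimes e_x\otimes e_u\otimes e_v,
\end{equation}
where all $c_{xuv}\ne0$, and $S$ is the set of triples of words of types
$X,U,U$ with $x+u+v=(r-1,\ldots,r-1)$.

\begin{pnote}
In the example, $S$ is the set of ordered partitions of $\{1,\ldots,k\}$ into
parts of sizes $3k/7$, $2k/7$, $2k/7$. The first part is held by both left
sites, and each right site holds one of the other two.
\end{pnote}

{\bf III.} The set $S$ is a sparse piece of an addition table. The full table
of $\ZZ_q$ gives a tensor equivalent to that of a Fourier matrix, whose price
for $\alpha=1/2$ is known to be $(1+\kappa)\log q$, see~\cite{tom26}. The next
lemma recovers this amount when the cells of the table contain arbitrary
tensors, and adds the price of their contents.

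\begin{lemma}\label{exch}
For any $\varepsilon>0$, there is a constant $B=B(\alpha,\varepsilon)$ with the
following property. Let $q$ be a prime different from the characteristic
of~$K$. Let a tensor $T$ with the set of sites $Q$ have labels
$\xi,\mu\in\ZZ_q$ such that $z_1$ and $z_2$ know~$\xi$, $z_3$ knows $\xi+\mu$,
and $z_4$ knows $\mu$. If at least $\eta q^2>0$ blocks of the label $(\xi,\mu)$
have price at least $c$, then
\[ P(T)\ge c+(1+\kappa-\varepsilon)\log q+B\log\eta. \]
\end{lemma}

\begin{proof}
We use the mirror image of the addition table,
\[ E=\sum_{\xi',\mu'\in\ZZ_q}
     e_{\xi'+\mu'}\otimes e_{\mu'}\otimes e_{\xi'}\otimes e_{\xi'}. \]
Let $z_0$ be the intersection of the diagonals of the trapezoid, and let
$\omega$ be a primitive $q$-th root of unity. Take
$\langle q\rangle_{\{z_0,z_1,z_2\}}\otimes\langle q\rangle_{\{z_0,z_3,z_4\}}$,
with the indices $t$ and $\xi'$ in the two factors. Apply the maps
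$e_t\otimes e_{\xi'}\mapsto\omega^{t\xi'}$ at $z_0$,
$e_t\mapsto\sum_\nu\omega^{-t\nu}e_\nu$ at $z_1$, and
$e_t\mapsto\sum_{\mu'}\omega^{t\mu'}e_{\mu'}$ at $z_2$. The result is $qE$. The
half-perimeters of the two triangles add up to $1+\kappa$, so
$P(E)\le(1+\kappa)\log q$.

Introduce two distant sites $z_5=(0,L)$ and $z_6=(0,-L)$. Choose $L\ge1$ so
large that
\[ |z_1z_5|+|z_3z_5|+|z_2z_6|+|z_4z_6|\le 4L-1+\varepsilon. \]
This is possible, since $|z_1z_5|=L-\alpha/2$ and
$|z_3z_5|=L-(1-\alpha)/2+O(1/L)$. Put $Z=\{z_1,\ldots,z_6\}$ and $B=h(Z)$. Then
$B\ge|z_5z_6|=2L$.

Transform $T$ by the following procedure\footnote{It was suggested by the
entanglement-assisted simulation of a swap by two controlled-NOT
gates~\cite{har04}. Producing a unit tensor by letting all parties learn the
term is a known approach to distillation, see~\cite{vc19}.}. The {\it cost} of
a step is an upper bound on the increase of the price, in units of $\log q$.
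The costs of steps $(ii)$--$(iv)$ come from Lemma~\ref{copy}.
\smallskip

\noindent\fbox{\parbox{0.97\textwidth}{
\hspace{3.5mm}$(i)$ Multiply by $E$. Now the sites know the following labels:
\[ z_1:\ \xi,\ \xi'+\mu'; \qquad z_2:\ \xi,\ \mu'; \qquad
   z_3:\ \xi',\ \xi+\mu; \qquad z_4:\ \xi',\ \mu. \]
The cost is $1+\kappa$.

\hspace{3.5mm}$(ii)$ Tell $z_5$ the label $\xi'+\mu'$ from $z_1$, and the label
$\xi+\mu$ from $z_3$. Tell $z_6$ the label $\xi+\mu'$ from $z_2$, and the label
$\xi'+\mu$ from $z_4$. The cost is $4L-1+\varepsilon$.

\hspace{3.5mm}$(iii)$ Both $z_5$ and $z_6$ now know the sum
$\xi+\mu+\xi'+\mu'$. Tell it to all of $Z$. The cost is $B-2L$.

\hspace{3.5mm}$(iv)$ Subtracting its two labels from the sum, $z_1$ learns
$\mu$. Likewise, $z_3$ learns $\mu'$. Thus $\mu$ is known at both ends of the
diagonal $z_1z_4$, and $\mu'$ at both ends of the diagonal $z_2z_3$. Tell $\mu$
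and $\mu'$ to all of $Z$. The cost is $2(B-1/2-\kappa)$.
}}
\smallskip

The total cost is $3B+2L-1-\kappa+\varepsilon\le 4B-(1+\kappa-\varepsilon)$.

In the resulting tensor $T^*$, every site knows $\mu$, $\mu'$ and $\xi+\xi'$.
Every site also knows at least one of $\xi,\xi'$; the sites $z_5$ and $z_6$ get
$\xi$ from $\xi+\mu$ and $\xi+\mu'$. So all six sites know the label
$(\xi,\mu,\xi',\mu')$. Its block is the $(\xi,\mu)$-block of $T$ with constant
indices appended, and has the same price. By Lemma~\ref{basic}$(b)$,
\[ c+B\log(\eta q^4)\le P(T^*)\le
   P(T)+\bigl(4B-(1+\kappa-\varepsilon)\bigr)\log q. \qedhere \]
\end{proof}

{\bf IV.} We apply Lemma~\ref{exch} to $W$ by means of random linear hashing,
in the manner of~\cite{cw90}. Constants hidden in $O(\cdot)$ and
$\Theta(\cdot)$ do not depend on $k$.

Let $N_0$ and $N_1$ be the numbers of words of types $X$ and $U$. By Stirling's
formula,
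\begin{equation}\label{types}
\begin{gathered}
 \log N_0=k\HH(X)-o(k),\qquad \log N_1=k\HH(U)-o(k),\\
 \log|S|\ge k\HH(U,V)-o(k).
\end{gathered}
\end{equation}
Permutations of positions preserve $S$ and act transitively on the words of a
given type. Therefore, each $x$ occurs in $|S|/N_0$ triples, and each $u$, as
well as each $v$, occurs in $|S|/N_1$ triples. Any two components of a triple
determine the third, so $|S|\le N_0N_1$.

Put $N_*=\max(N_0,N_1)$ and $m=\lceil N_*/\min(N_0,N_1)\rceil$. Let $q$ be the
least prime which exceeds $\max(r,\,6|S|/N_*)$ and differs from the
characteristic of $K$. Then $q=\Theta(|S|/N_*)$ and $q=O(N_*)$.

Choose independently a uniformly random linear form $\phi:\ZZ_q^k\to\ZZ_q$ and
a uniformly random map $\psi$ from the words of type $U$ to $\{1,\ldots,m\}$.
The labels
\[ \xi=\phi(u+v), \qquad \mu=-\phi(v) \]
are known to the sites as Lemma~\ref{exch} requires, because $x$ determines
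$u+v$. They split $S$ into $q^2$ blocks, some of which may be empty. We
distinguish two cases.

--- If $N_0\ge N_1$, call the component $x$ {\it major}, and let the
{\it color} of a triple be $(\psi(u),\psi(v))$.

--- If $N_0<N_1$, call the components $u$ and $v$ {\it major}, and let the
{\it color} of a triple be $\psi(u)$.

Two distinct triples {\it clash} if they lie in the same block and either agree
in a major component, or agree both in some other component and in color. Call
a triple {\it good} if it clashes with no triple, and if the value of $\phi$ on
its first major component is taken on at most $4(1+N_*/q)$ words of that type.

Since $q>r$, distinct words are distinct modulo $q$. So two distinct triples
which agree in one component fall into the same block with probability $1/q$.
If this component is not major, then, independently, their colors coincide with
probability $1/m$. A given major component occurs in $|S|/N_*$ triples, and any
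other component in at most $m|S|/N_*$ triples. Thus a given triple clashes with
probability at most $3|S|/(N_*q)\le1/2$. By Markov's inequality, it violates
the second condition with probability at most $1/4$. Hence we can fix $\phi$
and $\psi$ so that at least $|S|/4$ triples are good.

The good triples of one block have distinct first major components, with a
common value of $\phi$. So a block contains at most $4(1+N_*/q)=O(N_*/q)$ of
them. Put
\[ g=\frac{|S|}{8q^2}=\Theta(N_*/q). \]
The blocks with fewer than $g$ good triples contain at most $|S|/8$ good
triples in total. Consequently, at least $\eta q^2$ blocks contain $g$ or more
good triples, where $\eta>0$ is a constant.

Consider such a block. A good triple shares no major component with any other
triple of the block. So, by deleting basis vectors at $z_1$ in the first case,
and at $z_3$ in the second, we keep exactly the good triples. After that, the
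sites holding major components know the whole triple. It remains to tell the
color to the other two sites, which we do by Lemma~\ref{copy}$(b)$.

In the first case, $z_2$ and $z_3$ know $\psi(u)$. Telling it to $z_4$ raises
the price by at most
\[ \bigl(h(\{z_2,z_3,z_4\})-|z_2z_3|\bigr)\log m
   =\tfrac12(1-\alpha-\kappa)\log m. \]
Symmetrically, $z_1$ and $z_4$ tell $\psi(v)$ to $z_3$. In the second case,
$z_3$ and $z_4$ tell $\psi(u)$ to all of $Q$, and $h(Q)-|z_3z_4|=\alpha$. Thus
the price grows by at most $\theta\log m$, where $\theta=1-\alpha-\kappa$ in
the first case, and $\theta=\alpha$ in the second.

As good triples do not clash, all four sites now know the triple. A single term
has price $0$, so by Lemma~\ref{basic}$(b)$ the present price is at least
$\log g$. Hence the original block has price at least $\log g-\theta\log m$.
Lemma~\ref{exch} gives
\[ P(W)\ge\log N_*+\kappa\log\frac{|S|}{N_*}-\theta\log m
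   -\varepsilon\log q-O(1). \]
In both cases, substituting $N_*$, $m$ and $\theta$ turns this into
\[ P(W)\ge\alpha\log N_0+(1-\alpha)\log N_1+\kappa\log\frac{|S|}{N_1}
   -\varepsilon\log q-O(1). \]
Here $\log q\le k\log r+O(1)$, and $\varepsilon>0$ is arbitrary.
By~(\ref{types}), we get $P(W)\ge\Lambda k-o(k)$. Together with~(\ref{red}),
this proves $(a)$. \hfill$\blacksquare$

\section{Coverings of the Kneser--Sierpinski matrices}

All statements of this section hold over every field. They are derived from
Theorem~\ref{main}, and so they rely on Theorem~A.

For $A=D_2$, take the triples $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ with
probabilities $1-2p$, $p$, $p$. In terms of the binary entropy function
$\HH_2$,
\[ \HH(X)=\HH_2(2p),\qquad \HH(U)=\HH_2(p),\qquad
   \HH(V\mid U)=(1-p)\,\HH_2\Bigl(\frac p{1-p}\Bigr). \]
We need three choices of parameters. The values are rounded down.
\[
\begin{array}{cc|cccc}
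 p & \alpha & \HH(X) & \HH(U) & \HH(V\mid U) & \kappa \\ \hline
 2/7 & 5/8 & 0.9852 & 0.8631 & 0.6935 & 0.1959 \\
 3/10 & 1/2 & 0.9709 & 0.8812 & 0.6896 & 0.2071 \\
 3/8 & 11/20 & 0.8112 & 0.9544 & 0.6068 & 0.2053
\end{array}
\]
By~(\ref{lambda}), the first line gives $\Lambda>1.0752$, and the second gives
$\Lambda>1.0688$. Theorem~\ref{main}$(b)$ now yields our main bound.

\begin{corol}
For all $N=2^n$, every covering $F$ of $D_N$ satisfies $w(F)\ge N^{1.075}$ and
$\sigma(F)\ge N^{1.068}$. In particular, $\XOR_2(D_N)\ge N^{1.075}$.
\end{corol}

The {\it degree} of a covering is the largest number of its rectangles meeting
one row or one column. The matrix $D_N$ has a partition of degree
$O(N^{0.263})$~\cite{ye26b}. The {\it equality rank} of a matrix is the least
number of boolean matrices of the form $[f(x)=f'(y)]$ whose linear span
contains it, see~\cite{al25}. Each such matrix has a covering of degree at
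most~1. So the equality rank is at least the minimal degree of a covering.

\begin{corol}
Every covering of $D_N$ has degree at least $N^{0.104}$. The same bound holds
for the equality rank of $D_N$.
\end{corol}

\begin{proof}
Let $F$ have degree $\Delta$. Use the third line of the table, and restrict
$F^{\otimes k}$ to the rows of type $X$. The heights of the resulting
rectangles add up to at most $\Delta^kN^{k\HH(X)}$, and the widths to at most
$\Delta^kN^k$. By H\"older's inequality, the $\alpha$-volume is at most
$\Delta^kN^{k(\alpha\HH(X)+1-\alpha)}$. As $k\to\infty$,
Theorem~\ref{main}$(a)$ gives
\[ \log_N\Delta\ge\kappa\,\HH(V\mid U)-(1-\alpha)(1-\HH(U))>0.104. \qedhere \]
\end{proof}

The matrix of an exact threshold gate has the form $[f(x)=f'(y)]$. Hence a
linear combination of such gates computing the disjointness of two subsets of
$\{1,\ldots,n\}$ needs at least $2^{0.104n}$ gates. The corresponding exponent
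in~\cite[Theorem~D]{tom26} is $0.0405\ldots$

Next we turn to the compensating coverings of~\cite{ser22}. Up to
transposition, they cover each row of $D_N$ by its own rectangle. Such a
covering has total height $N$ and spectral weight $(1+\sqrt2)^n=N^{1.271\ldots}$.
For coverings with about the same total height, our lower bound comes close to
this value.

\begin{corol}
Let $0<\delta<1/4$. If the heights of the rectangles in a covering $F$ of $D_N$
add up to at most $N^{1+\delta}$, then
\[ \sigma(F)\ge N^{5/4-O(\sqrt\delta)}, \qquad
   w(F)\ge N^{3/2-O(\sqrt\delta)}. \]
\end{corol}

\begin{proof}
Take $p=1/4$ and $\alpha=1-\varepsilon$, where $\varepsilon=\sqrt\delta$. Then
$\HH(X)=1$, $\HH(U,V)=3/2$, and $\kappa=\varepsilon-O(\varepsilon^2)$. So
$\Lambda=1+\varepsilon/2-O(\varepsilon^2)$. By H\"older's inequality,
\[ N^\Lambda\le\sigma_{1-\varepsilon}(F)\le
   \Bigl(\sum_ia_i\Bigr)^{1-2\varepsilon}\sigma(F)^{2\varepsilon}, \]
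which gives the first bound. The second follows from
$\sum_ib_i\ge\sigma(F)^2/\sum_ia_i$.
\end{proof}

The covering by rows has $(1-\varepsilon)$-volume
$(1+2^\varepsilon)^n=N^{1+\varepsilon/2+O(\varepsilon^2)}$. Thus, for $D_N$,
Theorem~\ref{main} is sharp to the first order as $\alpha\to1$.

Finally, for large base matrices the bound approaches the one known for Fourier
matrices.

\begin{corol}
If $A$ is an $r\times r$ matrix of Vandermonde type, then every covering $F$ of
$A^{\otimes n}$ satisfies
$w(F)\ge2\sigma(F)\ge2\bigl(r^{(1+\sqrt2)/2}/2\bigr)^n$.
\end{corol}

\begin{proof}
Take $\alpha=1/2$, so that $1+\kappa=(1+\sqrt2)/2$, and the uniform
distribution on all $r(r+1)/2$ triples. Then
\[ \Lambda=\HH(U,V)-(1-\kappa)\,\HH(V\mid U)
   \ge\log(r^2/2)-(1-\kappa)\log r. \qedhere \]
\end{proof}

With $n=1$, this covers every nonsingular Vandermonde matrix. It also applies
to the symmetric Pascal matrices $\bigl[\binom{x+j}{x}\bigr]$ of order $r^n$
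modulo a prime $r$, of which $D_N$ is the case $r=2$.

The exponent of $\XOR_2(D_N)$ is now confined between $1.075$ and $1.199$. Our
bounds do not decide whether it is smaller than the exponent of $\SUM_2(D_N)$.

\begin{thebibliography}{99}

\bibitem{agp23}
J.~Alman, Y.~Guan, A.~Padaki. Smaller low-depth circuits for Kronecker powers.
Proc. SODA 2023.

\bibitem{al25}
J.~Alman, B.~Li. Kronecker powers, orthogonal vectors, and the asymptotic
spectrum. Proc. FOCS 2025. arXiv:2509.14489.

\bibitem{cils17}
D.~Chistikov, Sz.~Iv\'an, A.~Lubiw, J.~Shallit. Fractional coverings, greedy
coverings, and rectifier networks. Proc. STACS 2017. arXiv:1509.07588.

\bibitem{cw90}
D.~Coppersmith, S.~Winograd. Matrix multiplication via arithmetic progressions.
J. Symbolic Comput. 9 (1990), 251--280.

\bibitem{har04}
A.~W.~Harrow. Coherent communication of classical messages.
Phys. Rev. Lett. 92 (2004), 097902.

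\bibitem{js13}
S.~Jukna, I.~Sergeev. Complexity of linear Boolean operators. Foundations and
Trends in Theoretical Computer Science 9(1) (2013), 1--123.

\bibitem{oai26a}
OpenAI. Euclidean geometry in the asymptotic spectrum of tensors.
Preprint, 2026.

\bibitem{oai26b}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, 2026.

\bibitem{ser22}
I.~S.~Sergeev. Notes on the complexity of coverings for Kronecker powers of
symmetric matrices. arXiv:2212.01776.

\bibitem{str88}
V.~Strassen. The asymptotic spectrum of tensors.
J. Reine Angew. Math. 384 (1988), 102--152.

\bibitem{tom26}
T.~S.~Tomar. Lower bounds for inner product and Kronecker powers: composite
moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720.

\bibitem{vc19}
P.~Vrana, M.~Christandl. Distillation of Greenberger--Horne--Zeilinger states
by combinatorial methods. IEEE Trans. Inform. Theory 65(9) (2019).

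\bibitem{ye26a}
L.~Ye. Improved depth-2 linear circuits for disjointness via quenched Lyapunov
exponents. arXiv:2603.15565.

\bibitem{ye26b}
L.~Ye. New perspectives on depth-2 linear circuits. arXiv:2612.05835.

\bibitem{ye26c}
L.~Ye. Depth--size tradeoffs for the Walsh--Hadamard transform.
arXiv:2612.27217.

\end{thebibliography}

\end{document}
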